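# Closed-loop Fourier Filtering and the Exact Decay Rate of Finite Elements for the Boundary-damped Wave Equation with Non-critical Gain in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite element models of the wave equation with boundary velocity feedback can lose their exponential decay rate as the mesh size $h$ tends to zero. We study the remedy that keeps only the generalized eigenvectors of the damped, non-normal system matrix whose eigenvalues have modulus at most $\Lambda$. The domain is smooth, bounded and of any dimension. The gain is smooth, nonnegative and nowhere equal to the wave speed. The elements are conforming and of degree $p$, and the mesh may be unstructured. Without using any basis property, we prove that the filtered space obeys Bernstein and Jackson inequalities, uniformly for large $\Lambda$ with $\Lambda\ln^2\Lambda\le 1/h$. Consequently, when $\Lambda^{2p+1}h^{2p}$ is small, every exponential decay estimate of the PDE passes to the filtered model with a loss of that order in the rate. If this quantity tends to zero and $\Lambda\to\infty$, the filtered solutions converge and their uniform decay rate is exactly that of the PDE. In contrast, projection on the first $n$ undamped modes of a quasi-uniform mesh gives a rate $O(1/\ln(1/h))$ for every gain and all but a prescribed small fraction of the values of $n$.

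## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded connected $C^\infty$ domain whose boundary is the union of disjoint closed sets $\Gamma_0$ and $\Gamma_1$. We study

$$
\begin{cases}
\ddot v-c^2\Delta v=0 &\text{in }\Omega\times\mathbb R^+,\\
v=0&\text{on }\Gamma_0\times\mathbb R^+,\\
c^2\partial_\nu v+\kappa v=-\xi\dot v&\text{on }\Gamma_1\times\mathbb R^+ .
\end{cases}\tag{1}
$$

Here $c>0$ is the wave speed. The gain $\xi$ and the stiffness $\kappa$ are smooth nonnegative functions on $\Gamma_1$, and either $\Gamma_0\neq\emptyset$ or $\kappa\not\equiv0$. The energy is

$$
E(t)=\frac12\int_\Omega\big(|\dot v|^2+c^2|\nabla v|^2\big)+\frac12\int_{\Gamma_1}\kappa|v|^2 .
$$

With $y=(v,\dot v)$ and $\|y\|^2=2E$, system (1) becomes $\dot y=\mathcal Ay$, where $\mathcal A$ generates a contraction semigroup on the energy space $\mathcal H$. Its exact decay rate is

$$
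\sigma_*(\xi)=\sup\Big\{\sigma\ge0:\ \sup_{t\ge0}e^{\sigma t}\|e^{t\mathcal A}\|<\infty\Big\}.\tag{2}
$$

For a string of length $L$, clamped at one end and with $\kappa=0$, one has $\sigma_*=\frac{c}{2L}\ln\big|\frac{c+\xi}{c-\xi}\big|$. At the critical gain $\xi=c$ this string has no eigenvalues. We call the gain *non-critical* if

$$
\xi(x)\ne c\qquad\text{for all }x\in\Gamma_1 .\tag{3}
$$

This includes all gains with $0\le\xi<c$, which may vanish on part of the boundary. For $d\ge2$, the rate is positive under the geometric hypotheses of Bardos, Lebeau and Rauch [4]. Decay rates of multi-dimensional waves need not be given by the eigenvalues, as Lebeau showed for interior damping [15].

Banks, Ito and Wang [3] observed that standard discretizations of (1) do not decay uniformly in $h$. Infante and Zuazua [14] restored uniform observability of the control-free string by discarding its high modes, a technique known as direct Fourier filtering; see also [26]. Ervedoza [10] and Miller [19] treated observability on general meshes, with cutoffs that are fractional powers of $1/h$.

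Uniform decay has been obtained by adding numerical viscosity [23, 25], and by mixed or order-reduced schemes [9, 16]. These results provide a positive uniform rate without identifying it with that of the PDE. More recently, Aydın [2] classified a large family of one-dimensional schemes by their uniform observability. Liu, Lu and Zhang [17] found a spectral Galerkin scheme with interior damping that is not uniformly stable.

Özer and Emran [20] proposed filtering the eigenvectors of the *closed-loop* matrix, and sought the maximal decay rate in terms of the gain and the cutoff. For the string on a uniform mesh, their Lyapunov argument leads to an energy decay rate of at most $c/4L$. Its key step bounds the energy of the time derivative of a filtered solution by $\max|\lambda|^2$ times the energy of the solution. Such a Bernstein inequality is automatic for a normal matrix, but the closed-loop matrix is not normal. In several dimensions there are, moreover, no formulas for the eigenvalues, no spectral gap and no known Riesz basis.

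In this paper we establish the following.

- Under (3), the closed-loop filtered spaces satisfy Bernstein and Jackson inequalities, uniformly for large cutoffs $\Lambda$ with $\Lambda\ln^2\Lambda\le1/h$ (Theorem 2).
- Under (3), any bound $\|e^{t\mathcal A}\|\le Me^{-\sigma_0t}$ passes to the filtered solutions in the form
$$E_h(t)\le (M+\varepsilon)^2\exp\!\big(-2(\sigma_0-C_\varepsilon\Lambda^{2p+1}h^{2p})\,t\big)E_h(0),$$
provided $C_\varepsilon\Lambda^{2p+1}h^{2p}\le1$ (Theorem 3). If $\Lambda\to\infty$ and $\Lambda^{2p+1}h^{2p}\to0$, the uniform decay rate equals $\sigma_*(\xi)$ (Theorem 5).
- Projection on the undamped modes does not achieve this. On quasi-uniform meshes its decay rate tends to zero for most truncation orders, however the gain is chosen (Theorem 1).

To our knowledge, Theorems 3 and 5 are the first results in which a finite element model of (1) with $d\ge2$ is shown to have the exact decay rate of the PDE.

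Several ingredients have known antecedents.

- Smallness of $\Lambda^{2p+1}h^{2p}$ is the preasymptotic stability condition for Helmholtz finite elements [8, 11]. Lemma 2 is a short operator version of that theory, using an expansion in the spirit of [6].
- Lemma 4 quantifies Agmon's method of rays of minimal growth [1]. Petkov [21] obtained larger eigenvalue-free regions for the exterior problem.
- Lemma 5 adapts Domar's proof [7] of Levinson's log-log theorem. That theorem was applied to spectral subspaces in [18], and determinant bounds are combined with a maximum principle in [24].
- Jackson-type estimates for the root vectors of a fixed operator appear in [22]. Here we also need the Bernstein inequality and uniformity in $h$.

## 2. Semi-discretizations of (1) in the $x$-variable

After rescaling time we take $c=1$, so that (3) reads $\xi\neq1$. All spaces are complex. Let $(\cdot,\cdot)$ be the $L^2(\Omega)$ product, $V=\{u\in H^1(\Omega):u|_{\Gamma_0}=0\}$, and

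$$
a(u,\phi)=\int_\Omega\nabla u\cdot\nabla\bar\phi+\int_{\Gamma_1}\kappa u\bar\phi,\qquad b(u,\phi)=\int_{\Gamma_1}\xi u\bar\phi .
$$

Then $\mathcal H=V\times L^2(\Omega)$, with $\|(u,w)\|^2=a(u,u)+(w,w)$ and inner product $\langle\cdot,\cdot\rangle$. The inverse $K=\mathcal A^{-1}$ is given by

$$
K(f,g)=(u,f),\qquad a(u,\phi)=-(g,\phi)-b(f,\phi)\quad(\phi\in V).\tag{4}
$$

### 2.1. Finite elements and the closed-loop filter

Fix an integer $p\ge1$. For $0<h\le1$, let $V_h\subset V$ be a finite-dimensional space such that

$$
\inf_{u_h\in V_h}\big(\|u-u_h\|_{L^2}+h\|u-u_h\|_{H^1}\big)\le C_0h^j\|u\|_{H^j}\tag{5}
$$

for $u\in V\cap H^j(\Omega)$ and $1\le j\le p+1$. This is the standard property of degree-$p$ Lagrange elements on regular curved meshes that fit the boundary exactly [5]. Quasi-uniformity is used only in Section 3. Constants denoted by $C$ may depend on the data in (1), on $p$ and on $C_0$, but never on $h$ or $\Lambda$.

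The finite element solution $v_h(t)\in V_h$ satisfies

$$
(\ddot v_h,\phi)+b(\dot v_h,\phi)+a(v_h,\phi)=0\qquad(\phi\in V_h).\tag{6}
$$

We write this as $\dot y_h=\mathcal A_hy_h$ on $\mathcal H_h=V_h\times V_h\subset\mathcal H$, and put $E_h=\frac12\|y_h\|^2$. The matrix $\mathcal A_h$ is dissipative and invertible. The filtered space and the reduced model are

$$
\mathcal C_h(\Lambda)=\operatorname{span}\{\text{generalized eigenvectors of }\mathcal A_h\text{ with }|\lambda|\le\Lambda\},\qquad T_h=\mathcal A_h|_{\mathcal C_h(\Lambda)} .\tag{7}
$$

### 2.2. Comparison of the resolvents

Let $P$ be the orthogonal projection of $\mathcal H$ onto $\mathcal H_h$. Set $Q=I-P$, $K_h=\mathcal A_h^{-1}$, $R(z)=(z-\mathcal A)^{-1}$ and $R_h(z)=(z-\mathcal A_h)^{-1}$.

**Lemma 1.** *The following hold.*

1. *$K_h=PK|_{\mathcal H_h}$.*
2. *$\|QK^j\|=\|QK^{*j}\|\le Ch^j$ for $0\le j\le p$.*
3. *The singular values of $K$ satisfy $s_k(K)\le Ck^{-1/d}$.*

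**Proof:** The projection $P$ acts as the Ritz projection on the first component and as the $L^2$ projection on the second. Restricting (4) to $\phi\in V_h$ therefore gives item 1.

Problem (4) says that $\Delta u=g$, with $\partial_\nu u+\kappa u=-\xi f$ on $\Gamma_1$. By elliptic regularity, $K^j$ is bounded from $\mathcal H$ to $(V\cap H^{j+1})\times(V\cap H^j)$ for $j\ge1$. Now (5) gives $\|QK^j\|\le Ch^j$. The case $j=1$ and the singular values of Sobolev embeddings give item 3.

Finally, let $J(f,g)=(f,-g)$. By (4),
$$\langle K(f,g),J(f',g')\rangle=-(g,f')-(f,g')-b(f,f'),$$
which is a Hermitian form. Hence $K^*=JKJ$. Since $J$ is unitary and commutes with $Q$, item 2 follows. $\square$

**Lemma 2.** *There is $c_0>0$ with the following property. Suppose that $z$ is not an eigenvalue of $\mathcal A$, and that $R=R(z)$ satisfies*

$$
|z|h\le c_0,\qquad |z|^{2p+1}h^{2p}\|R\|\le c_0 .\tag{8}
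$$

*Then*

$$
\|QRy\|\le C\big(h\|y\|+(|z|h)^p\|Ry\|\big)\qquad(y\in\mathcal H),\tag{9}
$$

*and the same holds with $R^*$ in place of $R$. Moreover, $z$ is not an eigenvalue of $\mathcal A_h$, and there is an operator $Z$ on $\operatorname{ran}Q$ with $\|Z\|\le2$ such that*

$$
R_h(z)=\big(PR+zPRQ\,Z\,QR\big)\big|_{\mathcal H_h},\qquad \|R_h(z)\|\le C(\|R\|+h).\tag{10}
$$

**Proof:** Iterating the identity $R=-K+zKR$ gives

$$
R=-\sum_{j=1}^{n}z^{j-1}K^j+z^nK^nR .\tag{11}
$$

With $n=p$, this formula, its adjoint and Lemma 1 prove (9).

Next take $n=2p$. Split each $K^j$ into two powers of order at most $p$, and write $K^{2p}R=K^pRK^p$. Then
$$\|zQRQ\|\le C\big(|z|h+|z|^{2p+1}h^{2p}\|R\|\big)\le\tfrac12$$
if $c_0$ is small. So $Z=(I-zQRQ)^{-1}$ exists on $\operatorname{ran}Q$ and $\|Z\|\le2$.

Write $G=(I-zK)^{-1}=I-zR$ in blocks with respect to $\operatorname{ran}P\oplus\operatorname{ran}Q$. We have shown that $G_{22}$ has inverse $Z$. By the Schur complement formula, the first diagonal block of $I-zK$ has inverse $G_{11}-G_{12}ZG_{21}$. By Lemma 1, that block is $I-zK_h$. Since $(I-zK_h)^{-1}=I-zR_h(z)$, the identity in (10) follows for $z\neq0$. For $z=0$ it is item 1 of Lemma 1.

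Finally, (8) and (9) give
$$\|R_h(z)\|\le\|R\|+C|z|\big(h+(|z|h)^p\|R\|\big)^2\le C(\|R\|+h).\qquad\square$$

## 3. Lack of Exponential Stability as $h\to0$ for the Control-free Filter

Let $\omega_1\le\dots\le\omega_{N_h}$ be the natural frequencies of (6) with $\xi\equiv0$, where $N_h=\dim V_h$. The span of the first $n$ undamped modes is in general not invariant under the feedback. To obtain a reduced model, one replaces $V_h$ by this span in (6). Let $-\sigma_{h,n}(\xi)$ be the largest real part of an eigenvalue of the resulting model. Let $m_h$ be the dimension of the space of traces of $V_h$ on $\Gamma_1$.

**Lemma 3.** *For every gain and every $0<\sigma\le\sigma_{h,n}(\xi)$,*

$$
\sum_{k=1}^n\frac{\sigma}{\sigma+\omega_n-\omega_k}\le3m_h .\tag{12}
$$

**Proof:** In the energy product, the reduced generator is $i\Theta-D$. Here $\Theta$ is Hermitian with eigenvalues $\pm\omega_1,\dots,\pm\omega_n$, and $D\ge0$ has rank at most $m_h$. Put $H=\omega_n+\sigma-\Theta\ge\sigma$ and $B=H^{-1/2}DH^{-1/2}$.

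The eigenvalues of $H-iD=\omega_n+\sigma+i(i\Theta-D)$ have the form $x_k-iy_k$ with $x_k,y_k\ge\sigma$. For $0\le s\le1$, the spectrum of $H-isD$ lies in the right half-plane, and $\det(H-isD)=\det H\,\det(I-isB)$. Following the argument of both sides continuously in $s$ gives
$$\sum_k\arctan\frac{y_k}{x_k}=\operatorname{tr}\arctan B\le\frac\pi2m_h .$$
We also have
$$\arctan\frac{y_k}{x_k}\ge\frac{\pi\sigma}{4x_k}\ge\frac{\pi\sigma}4\operatorname{Re}\frac1{x_k-iy_k}.$$
Hence $\sigma\operatorname{Re}\operatorname{tr}(H-iD)^{-1}\le2m_h$. On the other hand,
$$\operatorname{tr}H^{-1}-\operatorname{Re}\operatorname{tr}(H-iD)^{-1}=\operatorname{tr}\big(H^{-1}B^2(I+B^2)^{-1}\big)\le m_h/\sigma .$$
Thus $\sigma\operatorname{tr}H^{-1}\le3m_h$, which implies (12). $\square$

**Theorem 1.** *(a) Take linear elements on a uniform mesh of $(0,L)$, with $\Gamma_0=\{0\}$ and $\kappa=0$. For every gain and every $20\le n\le N_h$,*
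$$\sigma_{h,n}(\xi)\le\frac{14}{L\ln(n+1)} .$$

*(b) In any dimension, assume $N_h\ge c_1h^{-d}$, $m_h\le C_1h^{1-d}$ and $\omega_{N_h}\le C_1/h$, as is the case on quasi-uniform meshes. Let $0<\delta<1$ and $h\le e^{-2}$. For all but at most $\delta N_h$ values of $n$,*
$$\sup_\xi\ \min\{1,\sigma_{h,n}(\xi)\}\le\frac{C(c_1,C_1)}{\delta\ln(1/h)} .$$

**Proof:** (a) Here $m_h=1$ and $\omega_k=h^{-1}F\big((k-\frac12)\pi h/L\big)$, where $F(t)^2=6(1-\cos t)/(2+\cos t)$. Since $0\le F'\le\sqrt2$, consecutive frequencies differ by at most $g=\sqrt2\pi/L$. With $s=\sigma_{h,n}/g$, inequality (12) gives $s\ln(1+n/s)\le3$. For $n\ge20$ this forces $s\le1$, and then $s\le3/\ln(n+1)$.

(b) Put $\nu_n(r)=\#\{k\le n:\omega_k\ge\omega_n-r\}$ and $c_2=c_1/(C_1+1)$. Call $n$ exceptional if $\nu_n(r)<c_2\delta h^{1-d}r$ for some $0<r\le1/h$.

Take the largest exceptional $n$, together with such an $r$, and remove the indices counted by $\nu_n(r)$. Repeat with the largest remaining exceptional index. The resulting intervals $[\omega_n-r,\omega_n]$ are disjoint and lie in $[-1/h,C_1/h]$. So at most $c_1\delta h^{-d}\le\delta N_h$ indices are exceptional.

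For any other $n$, put $\sigma=\min\{1,\sigma_{h,n}\}$, which we may assume is positive. Then (12) gives
$$3C_1h^{1-d}\ge\int_0^\infty\frac{\sigma\,\nu_n(r)}{(\sigma+r)^2}\,dr\ge c_2\delta h^{1-d}\sigma\int_0^{1/h}\frac{r\,dr}{(1+r)^2}\ge\frac{c_2}2\,\delta h^{1-d}\sigma\ln\frac1h .\qquad\square$$

## 4. Spectral Estimates for the Closed-loop Filter

### 4.1. The resolvent away from the axes

Write $\ell(z)=\min\{|\operatorname{Re}z|,|\operatorname{Im}z|\}$.

**Lemma 4.** *Assume (3), and put $\theta=\ell(z)/|z|$. There is $C_2$ such that, if $|z|\theta^6\ge C_2$, then $z$ is not an eigenvalue of $\mathcal A$ and $\|R(z)\|\le C\theta^{-3}|z|^{-1}$.*

**Proof:** Set
$$a_z(u,\phi)=a(u,\phi)+zb(u,\phi)+z^2(u,\phi),\qquad \|u\|_z^2=\|\nabla u\|_{L^2}^2+|z|^2\|u\|_{L^2}^2 .$$
We claim that

$$
\|u\|_z\le C\theta^{-3}\sup_{\phi\in V,\ \|\phi\|_z=1}|a_z(u,\phi)|\qquad(u\in V).\tag{13}
$$

This suffices. Indeed, if $(z-\mathcal A)(u,w)=(f,g)$, then $zu=w+f$ and $a_z(w,\phi)=z(g,\phi)-a(f,\phi)$. So (13) gives $\|w\|_z\le C\theta^{-3}\|(f,g)\|$, and hence $\|(u,w)\|\le C\theta^{-3}|z|^{-1}\|(f,g)\|$. Since $K$ is compact, the lemma follows.

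*Step 1: model problems.* On $\mathbb R^d$, or on a half-space with the Dirichlet condition, we have
$$\big|\operatorname{Re}\bar z\big(\|\nabla u\|_{L^2}^2+z^2\|u\|_{L^2}^2\big)\big|=|\operatorname{Re}z|\,\|u\|_z^2 .$$
This gives (13) with constant $\theta^{-1}$.

Now consider a half-space with $\kappa=0$ and a constant gain $\xi_0$ in the range of $\xi$. Take the tangential Fourier transform, with variable $k$. Let $s^2=|z|^2+|k|^2$ and $\mu^2=z^2+|k|^2$, with $\operatorname{Re}\mu>0$. On $H^1(0,\infty)$, with norm $|u|_s^2=\int(|u'|^2+s^2|u|^2)$, we must estimate the solution of
$$\mathfrak q(u,\phi)+z\xi_0u(0)\overline{\phi(0)}=F(\phi),\qquad \mathfrak q(u,\phi)=\int_0^\infty(u'\bar\phi'+\mu^2u\bar\phi).$$
As above, $|\mathfrak q(u,u)|\ge\theta|u|_s^2$. Also $|u(0)|\le s^{-1/2}|u|_s$.

Let $u_0$ solve $\mathfrak q(u_0,\cdot)=F$, so that $|u_0|_s\le\theta^{-1}\|F\|$. The function $\psi=e^{-\mu x}/\mu$ satisfies $\mathfrak q(\psi,\phi)=\overline{\phi(0)}$, so that $|\psi|_s\le\theta^{-1}s^{-1/2}$. Then $u=u_0-z\xi_0u(0)\psi$, and evaluation at $0$ gives
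$$u(0)=\frac{\mu(\mu-z\xi_0)}{(1-\xi_0^2)z^2+|k|^2}\,u_0(0).$$
The numerator is at most $Cs^2$ in modulus. The modulus of the denominator is at least
$$|\sin(2\arg z)|\max\{|1-\xi_0^2||z|^2,|k|^2\}\ge\theta s^2/C,$$
by (3) and the compactness of $\Gamma_1$. Hence $|u|_s\le C\theta^{-3}\|F\|$. Plancherel's theorem now gives (13) for this model.

*Step 2: freezing the coefficients.* Let $\rho=c_3\theta^3$ with $c_3$ small, and take $C_2\ge1/c_3$, so that $\rho|z|\ge1$. Cover $\overline\Omega$ by balls $B_j$ of radii comparable to $\rho$. We arrange that the doubled balls $2B_j$ have bounded overlap, and that each is either contained in $\Omega$ or centered on $\partial\Omega$.

In a boundary ball, flatten the boundary by a map whose differential is within $O(\rho)$ of a rotation, and freeze $\xi$ at the center. Recall the trace inequality $\|u\|_{L^2(\partial\Omega)}^2\le C|z|^{-1}\|u\|_z^2$. For $w,\phi$ supported in $2B_j$, it shows that $a_z(w,\phi)$ differs from the model form by at most
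$$C(\rho+|z|^{-1})\|w\|_z\|\phi\|_z\le 2C\rho\|w\|_z\|\phi\|_z .$$

Let $w\in V$ be supported in $B_j$. A test function for the model may be multiplied by a cutoff that equals one on $B_j$ and is supported in $2B_j$. This leaves its pairing with $w$ unchanged, and it increases its norm by at most a bounded factor because $\rho|z|\ge1$. For $c_3$ small, Step 1 therefore gives
$$\|w\|_z\le C\theta^{-3}\sup\{|a_z(w,\phi)|:\ \phi\in V,\ \operatorname{supp}\phi\subset2B_j,\ \|\phi\|_z=1\}.$$

*Step 3: summation.* Choose real $\chi_j\in C_c^\infty(B_j)$ with $\sum\chi_j^2=1$ on $\overline\Omega$ and $|\nabla\chi_j|\le C/\rho$. Let $f\in V$ represent $a_z(u,\cdot)$ in the inner product of $\|\cdot\|_z$. We have
$$a_z(\chi_ju,\phi)=a_z(u,\chi_j\phi)+\int_\Omega\nabla\chi_j\cdot(u\nabla\bar\phi-\bar\phi\nabla u).$$
By Step 2,
$$\|\chi_ju\|_z\le C\theta^{-3}\big(\|f\|_{z,B_j}+(\rho|z|)^{-1}\|u\|_{z,B_j}\big),$$
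where the norms on the right are taken over $B_j\cap\Omega$. Since $\sum\|\chi_ju\|_z^2\ge\|u\|_z^2$, summing the squares gives
$$\|u\|_z\le C\theta^{-3}\|f\|_z+C\theta^{-6}|z|^{-1}\|u\|_z .$$
For $C_2$ large the last term is absorbed, and (13) follows. $\square$

### 4.2. Bernstein and Jackson inequalities

Lemma 4 gives no information near the axes, where the eigenvalues lie. Once the spectrum is split at $|z|=\Lambda$, however, each part has a resolvent that is holomorphic on one side of that circle. The next lemma then carries the estimate across the axes.

**Lemma 5.** *Let $0<\delta\le1$, $A\ge0$, $\eta>0$ and $n\in\mathbb N$, with $12\eta n\le\delta$. Let $u\ge0$ be continuous and subharmonic near the disc $|\zeta-\zeta_0|\le\delta$. Suppose that $u\le2^n$ on this disc, and that $u\le A+3\ln^+(1/\ell)$ at the points of the disc where $\ell\ge\eta$. Then $u(\zeta_0)\le2A+C(\delta)$.*

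**Proof:** Consider a subdisc $D$ with center $\zeta$ and radius $r\ge6\eta$. The set $D\cap\{\ell<\eta\}$ has area at most $8\eta r\le\frac12|D|$. The mean of $\ln^+(1/\ell)$ over $D$ is at most
$$2\cdot\frac{2r}{\pi r^2}\int_{-r}^r\ln\frac1{|x|}\,dx\le3\Big(1+\ln\frac1r\Big).$$
The sub-mean value inequality gives
$$u(\zeta)\le A+9\Big(1+\ln\frac1r\Big)+\frac12\max_Du .$$
Apply this $n$ times, starting at $\zeta_0$ and moving each time to a maximum point. Use the radii $r_j=\max\{6\eta,\delta/(4j^2)\}$, whose sum is less than $\delta$. The result is
$$u(\zeta_0)\le\sum_{j\ge1}2^{1-j}\Big(A+9+9\ln\frac{4j^2}\delta\Big)+1.\qquad\square$$

In the next theorem we also allow $h=0$, with $\mathcal H_0=\mathcal H$ and $\mathcal A_0=\mathcal A$.

**Theorem 2.** *Assume (3) and let $0<\varepsilon\le1/3$. There are $\Lambda_\varepsilon$ and $C_\varepsilon$ such that, whenever $\Lambda\ge\Lambda_\varepsilon$ and $h\Lambda\ln^2\Lambda\le1$, the following hold for every integer $k\ge1$:*

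$$
\|\mathcal A_h^ky\|\le C_\varepsilon\big((1+\varepsilon)\Lambda\big)^k\|y\|\qquad(y\in\mathcal C_h(\Lambda)),\tag{14}
$$

$$
\operatorname{dist}\big(y,\mathcal C_h(\Lambda)\big)\le C_\varepsilon\big((1-\varepsilon)\Lambda\big)^{-k}\|\mathcal A_h^ky\|\qquad(y\in D(\mathcal A_h^k)).\tag{15}
$$

**Proof:** Write $\mathcal C=\mathcal C_h(\Lambda)$. Let $\Pi$ be the orthogonal projection onto $\mathcal C$, and let $\mathcal C^\perp$ be its orthogonal complement in $\mathcal H_h$. Since $\mathcal C$ is invariant, $K_h$ is block triangular, with diagonal blocks
$$K_{\rm lo}=T_h^{-1},\qquad K_{\rm hi}=(I-\Pi)K_h|_{\mathcal C^\perp}.$$
Their nonzero eigenvalues are the numbers $1/\lambda$ with $|\lambda|\le\Lambda$ and $|\lambda|>\Lambda$, respectively. For $X\in\{{\rm lo},{\rm hi}\}$, the function $G_X(z)=(I-zK_X)^{-1}$ is therefore holomorphic near the annulus $U_X$, where
$$U_{\rm lo}=\{(1+\tfrac\varepsilon2)\Lambda\le|z|\le2\Lambda\},\qquad U_{\rm hi}=\{\tfrac12\Lambda\le|z|\le(1-\tfrac\varepsilon2)\Lambda\}.$$

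*Step 1: a crude bound on $U_X$.* A trace class operator $F$ with eigenvalues $\mu_j\neq1$ satisfies [12, Chapters II and V]

$$
\sum_j|\mu_j|\le\|F\|_1,\qquad\|(I-F)^{-1}\|\le e^{\|F\|_1}\prod_j|1-\mu_j|^{-1}.\tag{16}
$$

Take $F=(zK_X)^{d+1}$ with $z\in U_X$. By Lemma 1, $K_X$ is a compression of $K$, so
$$\|F\|_1\le|z|^{d+1}\sum_js_j(K)^{d+1}\le C\Lambda^{d+1}.$$
Each eigenvalue of $F$ satisfies $\big||\mu_j|-1\big|\ge\varepsilon/2$, which implies $|1-\mu_j|\ge e^{-2|\mu_j|/\varepsilon}$. Since $G_X(z)=\sum_{j=0}^d(zK_X)^j(I-F)^{-1}$, it follows from (16) that
$$\ln^+\|G_X(z)\|\le C_\varepsilon\Lambda^{d+1}\qquad(z\in U_X).$$

*Step 2: a good bound away from the axes.* Put $\eta=(\ln\Lambda)^{-5/4}$, and let $z=\Lambda\zeta\in U_X$ with $\ell(\zeta)\ge\eta$. For large $\Lambda$, Lemma 4 gives $|z|\|R(z)\|\le C\ell(\zeta)^{-3}$. Conditions (8) then hold for large $\Lambda$, because
$$|z|h\le2(\ln\Lambda)^{-2},\qquad |z|^{2p+1}h^{2p}\|R(z)\|\le C(\ln\Lambda)^{-4}\eta^{-3}=C(\ln\Lambda)^{-1/4}.$$
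The operator $G_X(z)$ is a diagonal block of $(I-zK_h)^{-1}=I-zR_h(z)$. So (10) gives $\|G_X(z)\|\le C\ell(\zeta)^{-3}$. For $h=0$ this follows directly from Lemma 4.

*Step 3: crossing the axes.* The function $u(\zeta)=\ln^+\|G_X(\Lambda\zeta)\|$ is subharmonic. Apply Lemma 5 with $\delta=\varepsilon/2$, taking $|\zeta_0|=1+\varepsilon$ for $X={\rm lo}$ and $|\zeta_0|=1-\varepsilon$ for $X={\rm hi}$. By Step 1 we may take $n\le C_\varepsilon\ln\Lambda$, so $12\eta n\le\delta$ for large $\Lambda$. Hence $G_X$ is bounded by $C_\varepsilon$ on the corresponding circle.

Now
$$G_{\rm lo}(z)=-\sum_{k\ge1}z^{-k}T_h^k\quad(|z|>\Lambda),\qquad G_{\rm hi}(z)=\sum_{k\ge0}z^kK_{\rm hi}^k\quad(|z|\le\Lambda).$$
The maximum principle yields

$$
\|G_{\rm lo}(z)\|\le C_\varepsilon\ \text{ for }|z|\ge(1+\varepsilon)\Lambda,\qquad\|G_{\rm hi}(z)\|\le C_\varepsilon\ \text{ for }|z|\le(1-\varepsilon)\Lambda .\tag{17}
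$$

Cauchy's estimates give (14), and also $\|K_{\rm hi}^k\|\le C_\varepsilon((1-\varepsilon)\Lambda)^{-k}$. Since $(I-\Pi)y=K_{\rm hi}^k(I-\Pi)\mathcal A_h^ky$, inequality (15) follows. $\square$

Assumption (3) cannot be omitted from this theorem. For the string with critical gain, $\mathcal C_0(\Lambda)=\{0\}$, and (15) fails.

## 5. Exponential Stability as $h\to0$

### 5.1. Transfer of decay estimates

The main result compares every filtered solution with the exact solution that has the same initial state. The comparison holds for all time, with an exponential weight.

**Theorem 3.** *Assume (3), and suppose that*

$$
\|e^{t\mathcal A}\|\le Me^{-\sigma_0t}\qquad(t\ge0)\tag{18}
$$

*for some $M\ge1$ and $\sigma_0\ge0$. For every $\varepsilon>0$ there is $\gamma>0$ with the following property. If $\Lambda\ge1$, $0<\alpha\le1$ and $\Lambda^{2p+1}h^{2p}\le\gamma\alpha$, then*

$$
\|e^{t\mathcal A_h}y-e^{t\mathcal A}y\|\le\varepsilon\,e^{-(\sigma_0-\alpha)t}\|y\|\qquad(y\in\mathcal C_h(\Lambda),\ t\ge0).\tag{19}
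$$

*In particular, if $\Lambda^{2p+1}h^{2p}\le\gamma$, every solution of (6) starting in $\mathcal C_h(\Lambda)$ satisfies*

$$
E_h(t)\le(M+\varepsilon)^2\exp\!\Big(-2\big(\sigma_0-\gamma^{-1}\Lambda^{2p+1}h^{2p}\big)t\Big)E_h(0).\tag{20}
$$

**Proof:** In this proof, constants may also depend on $M$ and $\sigma_0$, but not on $\alpha$.

The spaces $\mathcal C_h(\Lambda)$ increase with $\Lambda$. At the cost of dividing $\gamma$ by $\Lambda_0^{2p+1}$, we may therefore assume $\Lambda\ge\Lambda_0$, where $\Lambda_0\ge1+\sigma_0$ is large and fixed. For $\gamma\le1$ we have $h\Lambda\le\Lambda^{-1/(2p)}\le(\ln\Lambda)^{-2}$. So Theorem 2 gives

$$
\|T_h\|\le C\Lambda .\tag{21}
$$

Let $\tau\in(0,1)$ be small, and set $\gamma=\tau^{4p+2}$, $W=\Lambda/\tau$ and $\sigma=\sigma_0-\alpha$. Then

$$
W^{2p+1}h^{2p}\le\tau^{2p+1}\alpha,\qquad Wh\le\tau,\qquad|\sigma|\le W .\tag{22}
$$

*Step 1: the weighted error.* By (18), $\|R(z)\|\le M/\alpha$ for $\operatorname{Re}z\ge-\sigma$. For small $\tau$, it follows from (22) that Lemma 2 applies whenever $\operatorname{Re}z\ge-\sigma$ and $|z|\le2W$. Thus all eigenvalues of $T_h$ have real part less than $-\sigma$, and
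$$M'=\sup_{t\ge0}e^{\sigma t}\|e^{tT_h}\|$$
is finite. We do not yet know that it is bounded uniformly.

Fix a unit vector $y\in\mathcal C_h(\Lambda)$, and put
$$r(t)=e^{\sigma t}\big(e^{t\mathcal A_h}y-e^{t\mathcal A}y\big)\quad(t\ge0),\qquad r(t)=0\quad(t<0).$$
This function is continuous and integrable. For $|\omega|\le W$, its Fourier transform is $\hat r(\omega)=(R_h(z)-R(z))y$, where $z=-\sigma+i\omega$.

Choose a Schwartz function $\varphi$ with $\int\varphi=1$ and $\operatorname{supp}\hat\varphi\subset[-1,1]$. Let $\varphi_W(t)=W\varphi(Wt)$.

*Step 2: low frequencies.* For $\|g\|\le1$, Plancherel's theorem and (18) give
$$\int_{\mathbb R}\|R(-\sigma+i\omega)g\|^2\,d\omega\le\pi M^2/\alpha .$$
Together with (9) and (22), this yields

$$
\Big(\int_{-W}^W\|QRg\|^2d\omega\Big)^{1/2}\le C\big(hW^{1/2}+(Wh)^p\alpha^{-1/2}\big)\le C\tau W^{-1/2}.\tag{23}
$$

The same bound holds for $R^*$, since the adjoint semigroup also satisfies (18). By (10),
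$$\langle\hat r(\omega),g\rangle=-\langle QRy,g\rangle+z\langle ZQRy,QR^*Pg\rangle .$$
The Cauchy–Schwarz inequality and (23) give $\int_{-W}^W|\langle\hat r,g\rangle|\,d\omega\le C\tau$. By Fourier inversion,

$$
\sup_t\|(\varphi_W*r)(t)\|\le C\tau .\tag{24}
$$

*Step 3: high frequencies.* Let $f=T_hy\in\mathcal C_h(\Lambda)$. Then $\|f\|\le C\Lambda$ by (21), and $y=Kf-QKf$ by Lemma 1. For $t\ge0$,
$$r(t)=e^{\sigma t}\big(e^{tT_h}y-e^{t\mathcal A}Kf\big)+e^{\sigma t}e^{t\mathcal A}QKf .$$
The last term has norm at most $CMh\Lambda$. The derivative of the first term is
$$e^{\sigma t}\big(e^{tT_h}(f+\sigma y)-e^{t\mathcal A}(f+\sigma Kf)\big),$$
which has norm at most $C(M'+M)\Lambda$. Since $r(0)=0$, we obtain
$$\|r(t)-r(s)\|\le C(M'+M)\Lambda\,(|t-s|+h)\qquad(s,t\in\mathbb R).$$
Consequently,

$$
\sup_t\|r(t)-(\varphi_W*r)(t)\|\le C(M'+M)\Lambda(W^{-1}+h)\le C\tau(M'+M).\tag{25}
$$

*Step 4: absorption.* By (24) and (25), $\sup_t\|r(t)\|\le C\tau(M'+M)$. Taking the supremum over $y$ gives $M'\le M+C\tau(M'+M)$. If $C\tau\le1/2$, then $M'\le3M$, and so $\sup_t\|r(t)\|\le4CM\tau$. Choosing $\tau$ small proves (19). The choice $\alpha=\gamma^{-1}\Lambda^{2p+1}h^{2p}$ gives (20). $\square$

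**Remark 1 (arbitrary gains).** Assumption (3) entered this proof only through (21), and a weaker bound holds for every gain. Let $n=\dim\mathcal C_h(\Lambda)$. By Lemma 1,
$$\Lambda^{-n}\le|\det T_h^{-1}|\le\prod_{k\le n}s_k(K)\le C^n(n!)^{-1/d},$$
so $n\le C\Lambda^d$. The matrix $D=-(T_h+T_h^*)/2$ is nonnegative, with trace at most $n\Lambda$. In a Schur basis, the strictly upper triangular part of $T_h$ is that of $-2D$. Its Hilbert–Schmidt norm is therefore at most $2n\Lambda$, and $\|T_h\|\le C\Lambda^{d+1}$. Hence Theorem 3 holds without (3) if $\Lambda^{2p+1}h^{2p}$ is replaced throughout by $\Lambda^{(d+1)(2p+1)}h^{2p}$.

### 5.2. A criterion for larger cutoffs

A particular family of meshes may allow larger cutoffs than Theorem 3 does. Throughout the range of Theorem 2, uniform decay is determined by the unfiltered resolvent in the retained band, up to a factor $1\pm\varepsilon$ in the cutoff. Define
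$$\beta_h(\sigma,r)=\sup\{\|R_h(z)\|:\ \operatorname{Re}z\ge-\sigma,\ |z|\le r\},$$
with the value $\infty$ if this region contains an eigenvalue.

**Theorem 4.** *Assume (3), and let $\sigma\ge0$ and $0<\varepsilon\le1/3$. Consider any family of meshes and cutoffs with $\Lambda_h\ge\Lambda_\varepsilon$ and $h\Lambda_h\ln^2\Lambda_h\le1$.*

*(a) If $\sup_h\beta_h(\sigma,(1+\varepsilon)\Lambda_h)<\infty$, then $\sup_{h,\,t\ge0}e^{\sigma t}\|e^{tT_h}\|<\infty$.*

*(b) If $\sup_{h,\,t\ge0}e^{\sigma't}\|e^{tT_h}\|<\infty$ for some $\sigma'>\sigma$, then $\sup_h\beta_h(\sigma,(1-\varepsilon)\Lambda_h)<\infty$.*

**Proof:** (a) We have $(z-T_h)^{-1}=(I-G_{\rm lo}(z))/z$. The hypothesis and (17) therefore bound this resolvent on all of $\operatorname{Re}z\ge-\sigma$ by a constant $\beta$ independent of $h$.

We conclude with the usual proof of the Gearhart–Prüss theorem (compare [13]). Let $y(t)=e^{t(T_h+\sigma)}y_0$ and $w(t)=\min\{t,1\}\,y(t)$. Then $\dot w=(T_h+\sigma)w+\mathbf 1_{[0,1]}y$ and $w(0)=0$. Plancherel's theorem gives $\|w\|_{L^2}\le\beta e^\sigma\|y_0\|$. By dissipativity, $\|y(t)\|\le e^\sigma\|y(s)\|$ for $0\le t-s\le1$. Thus $\|y(t)\|\le\beta e^{2\sigma}\|y_0\|$ for $t\ge2$, while $\|y(t)\|\le e^{2\sigma}\|y_0\|$ for $t\le2$.

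(b) Let $\operatorname{Re}z\ge-\sigma$, $|z|\le(1-\varepsilon)\Lambda_h$ and $f\in\mathcal H_h$. With the notation of the proof of Theorem 2, put $S=K_{\rm hi}^{-1}=(I-\Pi)\mathcal A_h|_{\mathcal C^\perp}$ and
$$y_1=(z-S)^{-1}(I-\Pi)f=-K_{\rm hi}G_{\rm hi}(z)(I-\Pi)f .$$
Then $\|Sy_1\|\le C\|f\|$ and $\|y_1\|\le C\|f\|/\Lambda_h$.

For $w\in\mathcal C$ we have $\langle y_1,\mathcal A_hw\rangle=0$. The Cauchy–Schwarz inequality for the nonnegative operator $-(\mathcal A_h+\mathcal A_h^*)$, together with (14), gives
$$|\langle\mathcal A_hy_1,w\rangle|^2\le4|\langle Sy_1,y_1\rangle|\,|\langle T_hw,w\rangle|\le C\|f\|^2\|w\|^2 .$$
Thus $\|\Pi\mathcal A_hy_1\|\le C\|f\|$. The vector
$$y=y_1+(z-T_h)^{-1}\Pi(f+\mathcal A_hy_1)$$
solves $(z-\mathcal A_h)y=f$. Since $\|(z-T_h)^{-1}\|\le C/(\sigma'-\sigma)$, the assertion follows. $\square$

## 6. Maximal Decay Rate and Implementation of Direct Fourier Filtering

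Let $\Pi_h$ be the orthogonal projection of $\mathcal H$ onto $\mathcal C_h(\Lambda_h)$. For real $\sigma$, define the best overshoot constants
$$M_h(\sigma)=\sup_{t\ge0}e^{\sigma t}\|e^{tT_h}\|,\qquad M(\sigma)=\sup_{t\ge0}e^{\sigma t}\|e^{t\mathcal A}\|,$$
which may be infinite.

**Theorem 5.** *Assume (3). Let $\Lambda_h\to\infty$ and $\Lambda_h^{2p+1}h^{2p}\to0$ as $h\to0$.*

*(a) For every $y_0\in\mathcal H$ and every $\sigma<\sigma_*$,*
$$\sup_{t\ge0}e^{\sigma t}\|e^{tT_h}\Pi_hy_0-e^{t\mathcal A}y_0\|\to0 .$$

*(b) $\|e^{tT_h}\|\to\|e^{t\mathcal A}\|$ for every $t\ge0$, and $M_h(\sigma)\to M(\sigma)$ for every $\sigma\ne\sigma_*$.*

*(c) The maximal uniform decay rate of the filtered models is that of the PDE:*
$$\sup\Big\{\sigma\ge0:\ \limsup_{h\to0}M_h(\sigma)<\infty\Big\}=\sigma_*(\xi).$$

**Proof:** First let $y_0=Kf$. By Lemma 1,
$$\|Kf-K_hPf\|\le\|QKf\|+\|KQf\|\le Ch\|f\| .$$
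Applying (15) to $K_hPf$ gives $\|y_0-\Pi_hy_0\|\le C(h+\Lambda_h^{-1})\|f\|$ for small $h$. By density, $\Pi_hy_0\to y_0$ for every $y_0\in\mathcal H$.

Given $\sigma<\sigma_*$, choose $\sigma_0\ge0$ with $\sigma_0>\sigma$ for which (18) holds. Theorem 3, with $\alpha=\min\{1,\sigma_0-\sigma\}$, shows that
$$\varepsilon_h:=\sup_{t\ge0}e^{\sigma t}\|(e^{tT_h}-e^{t\mathcal A})\Pi_h\|\to0 .$$
The quantity in (a) is at most $\varepsilon_h\|y_0\|+M(\sigma)\|y_0-\Pi_hy_0\|$, which proves (a).

We also have $e^{\sigma t}\|e^{tT_h}\|\le e^{\sigma t}\|e^{t\mathcal A}\|+\varepsilon_h$, while (a) gives $\liminf\|e^{tT_h}\|\ge\|e^{t\mathcal A}\|$. This proves the first limit in (b), and the second when $\sigma<\sigma_*$. The first limit implies $\liminf M_h(\sigma)\ge M(\sigma)$ for every $\sigma$, and $M(\sigma)=\infty$ when $\sigma>\sigma_*$. This completes (b), and (c) follows. $\square$

By (c), within any class of non-critical gains, a gain maximizes the uniform rate of the filtered models exactly when it maximizes the rate of the PDE. For the string with $c=L=1$ and $\xi=0.9$, the example simulated in [20], the cutoffs of Theorem 5 give the energy decay rate $2\sigma_*=\ln19\approx2.94$ on arbitrary meshes.

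The filter can be implemented without computing eigenvectors. In an energy-orthonormal basis, take a Schur decomposition of $\mathcal A_h$ in which the eigenvalues with $|\lambda|\le\Lambda$ come first. The leading block is $T_h$, and its size is $O(\Lambda^d)$ by Remark 1. The initial state is projected orthogonally onto the corresponding Schur vectors. We claim no bound for the oblique spectral projection, and none is needed.

## 7. Conclusions

On smooth domains of any dimension and for non-critical gains, closed-loop filtering with $\Lambda_h\to\infty$ and $\Lambda_h=o(h^{-2p/(2p+1)})$ gives convergent reduced models with the exact decay rate of (1). Below that rate, the best overshoot constants converge as well. The proofs require no observability inequality, multiplier condition or numerical viscosity. Apart from dissipativity, Theorems 2–5 use the wave equation only through Lemmas 1 and 4, so these are the estimates to establish for beams or coupled systems.

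Several cases remain outside these results. The closed-loop theorems do not cover cutoffs proportional to $1/h$ or domains with corners. For gains that take the critical value, we obtain decay only with the smaller cutoff of Remark 1, and we do not prove convergence for general initial data.
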